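# The Approximation Threshold of Dynamic Single Facility Location under Cumulative Customer Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic facility location under cumulative customer demand, a provider opens at most $h$ facilities in each of $T$ periods, and demand waits until an acceptable facility opens. We study the base model of Almeida Silva, Carvalho and Jena, where rewards depend only on the location and opening a facility is free. For $h=1$, they give a 2-approximation under identical rewards, and state that general rewards make the problem NP-hard to approximate within $T^{1-\alpha}$. We show that this statement is incorrect unless P = NP, and we identify the true threshold. There is a constant $\kappa$ such that, for every $\varepsilon>0$, the single-facility problem has a deterministic $(\kappa+\varepsilon)$-approximation and is NP-hard to approximate within $\kappa-\varepsilon$. The constant is the worst-case ratio of an explicit scheduling problem. We have no closed form for it, but we prove that $3.14<\kappa<6$. For general $h$, we give a $6h$-approximation, and we show that the factor $h-\varepsilon$ is NP-hard for every fixed $h\ge2$.

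**Keywords:** Facility Location; Cumulative Customer Demand; Approximation Algorithms; Hardness of Approximation.

## 1 Introduction

A provider that moves a store or a clinic between locations faces customers whose demand builds up between visits. When locations earn different rewards, a visit can be harmful: a low-reward facility may absorb demand that a high-reward facility would have captured later.

Almeida Silva et al. (2024) model this situation as the *Dynamic Facility Location Problem under Cumulative Customer Demand* (DFLP-CCD). Their complexity analysis centres on the case of one facility per period, the 1-DFLP-CCD. Their Theorem 5 gives a 2-approximation for identical rewards. Their Theorem 3 states that, for general rewards, no factor $T^{1-\alpha}$ with $\alpha>0$ is achievable unless P = NP. Throughout, theorem numbers and comments refer to their arXiv version.

We revisit this analysis under the same assumptions. Rewards depend only on the location, preferences are fixed over time, unmet demand carries over in full, and there are no location costs. Our contributions are the following:

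1. We determine the approximation threshold of the 1-DFLP-CCD. For the constant $\kappa$ of Definition 1, the factor $\kappa+\varepsilon$ is achievable in polynomial time and the factor $\kappa-\varepsilon$ is NP-hard. This replaces the $T^{1-\alpha}$ statement, which we show does hold if rewards may also depend on the customer.
2. We prove that $3.14<\kappa<6$. General rewards therefore admit a 6-approximation, but the factor 2 does not extend to them unless P = NP.
3. We show that, unless P = NP, the best factor for a fixed number $h$ of facilities lies between $h$ and $\kappa h$. We also bound the integrality gap of the Double-Index Formulation of Almeida Silva et al. (2024) by $\kappa h$.

Section 2 reviews related work, and Section 3 introduces the models. Section 4 states the complexity results, Section 5 describes the algorithm, and Section 6 concludes. The proofs appear in the appendices.

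## 2 Literature Review

We discuss models of waiting demand in Section 2.1 and approximability results in Section 2.2.

### 2.1 Waiting Demand

To our knowledge, no constant-factor approximation was known for the 1-DFLP-CCD with general rewards. With identical rewards, the profit is a weighted coverage function of the chosen location–period pairs. The algorithm of Calinescu et al. (2011) then gives the factor $e/(e-1)$, which is optimal by Feige (1998) unless P = NP. With general rewards, the profit is not even monotone.

The closest algorithmic result is due to Penumatsa and Udwani (2026), who study sequential offers to correlated buyers under a known deadline. Sorting the offers by decreasing price makes their objective submodular and gives a tight factor $e/(e-1)$. In our terms, this argument needs all demand to be present at the start. When demand keeps spawning, late demand misses the beginning of a sorted sequence.

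Arrivals over time appear in single-product pricing. Liu and Cooper (2015) show that cycles of decreasing prices are optimal in a model with patient customers. Besbes and Lobel (2015) and Lobel (2020) compute optimal price sequences by dynamic programming. We borrow from this literature the use of decreasing cycles and the idea of splitting a sequence at its lowest price.

### 2.2 Approximability

Aouad et al. (2018) relate assortment optimization under rankings to independent sets, and obtain hardness that is nearly linear in the number of products. Their result applies to the DFLP-CCD with one period and unbounded $h$. It does not cover fixed $h$, where a single period can be solved by enumeration.

Our reductions build on the maximum coverage construction of Feige (1998). We add a second family of sets to it, through which low-reward locations interfere with high-reward ones. Proving matching bounds at a constant defined as a worst-case ratio follows the pattern of Raghavendra (2008), although we do not use unique games. Our analysis also uses randomly shifted geometric scales, as in Goemans and Kleinberg (1998).

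## 3 Mathematical Models

We define the problem in Section 3.1, a relaxation in Section 3.2, and the constant $\kappa$ in Section 3.3. We write $[n]=\{1,\dots,n\}$ and $\phi(x)=1-e^{-x}$.

### 3.1 Problem Definition

An instance has locations $\mathcal I$, customers $\mathcal J$, periods $[T]$, and an integer $h\ge1$. Location $i$ has a reward $r_i>0$. Customer $j$ has a consideration set $\mathcal C_j\subseteq\mathcal I$, a ranking of $\mathcal C_j$, and a spawning demand $d_j^s\ge0$ in each period $s$. All numbers are rationals encoded in binary.

A *location policy* opens at most $h$ locations in each period, possibly none. The demand $d_j^s$ is captured in the first period $t\ge s$ in which a location of $\mathcal C_j$ is open. It then yields $r_id_j^s$, where $i$ is the open location that $j$ ranks highest. Demand that is never captured yields nothing.

We write $Z^\star$ for the largest total profit of a policy. A $\rho$-approximation is a polynomial-time algorithm that returns a policy with profit at least $Z^\star/\rho$. Rankings play no role when $h=1$.

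### 3.2 Linear Relaxation

Let $y_i^t$ represent opening location $i$ in period $t$. For $i\in\mathcal C_j$ and $s\le t$, let $g_{ij}^{st}$ be the fraction of $d_j^s$ captured at location $i$ in period $t$. Define

$$
\begin{aligned}
L_h=\max\quad&\sum_{j,s}\ \sum_{i\in\mathcal C_j}\sum_{t\ge s}r_id_j^s\,g_{ij}^{st}\\
\text{s.t.}\quad&\sum_{i}y_i^t\le h&&\forall t,\\
&\sum_{i\in\mathcal C_j}\sum_{t\ge s}g_{ij}^{st}\le1&&\forall j,s,\\
&g_{ij}^{st}\le y_i^t&&\forall j,\ i\in\mathcal C_j,\ s\le t,\\
&\boldsymbol y,\boldsymbol g\ge0.
\end{aligned}\tag{1}
$$

Let $L^{\mathrm{DIF}}$ be the value of the continuous relaxation of the Double-Index Formulation (DIF) of Almeida Silva et al. (2024).

**Proposition 1.** *Every instance satisfies $Z^\star\le L^{\mathrm{DIF}}\le L_h\le hL_1$.*

**Proof.** See Appendix A.

### 3.3 Visibility Problem

Relaxation (1) lets demand skip a low-reward facility. The following problem measures the cost of withdrawing this freedom.

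An instance of the *Visibility Problem* has $N$ *types* and $N$ time *slots*. Types with smaller indices stand for smaller rewards. A permutation $\pi$ of $[N]$ gives each type $p$ a due slot $\pi(p)$. There are rational weights $w_p^s\ge0$, with $w_p^s=0$ for $s>\pi(p)$, and their total $W$ is positive.

A *schedule* is a vector $\boldsymbol x\ge0$ with $\sum_px_p^t\le1$ for every slot $t$. Let $\theta_p^s$ be the first slot $t\ge s$ such that $x_{p'}^t>0$ for some $p'<p$, and let $\theta_p^s=N$ if there is no such slot. The amount of type $p$ *visible* from slot $s$, and the value of the schedule, are

$$
v_p^s=\sum_{t=s}^{\theta_p^s}x_p^t,\qquad\Phi(\boldsymbol x)=\sum_{p,s}w_p^s\,\phi(v_p^s).
$$

Thus, a customer arriving in slot $s$ sees type $p$ until a cheaper type appears. Let $\Phi^\star=\sup_{\boldsymbol x}\Phi(\boldsymbol x)$, which is positive.

**Definition 1 (Visibility constant).** *The constant $\kappa$ is the supremum of $W/\Phi^\star$ over all instances of the Visibility Problem.*

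## 4 Computational Complexity

We treat a single facility in Section 4.1, several facilities in Section 4.2, and customer-dependent rewards in Section 4.3. The algorithmic guarantees are proved in Appendix B, the bounds on $\kappa$ in Appendix C, and the remaining statements in Appendix D.

### 4.1 Single Facility

Our main result identifies $\kappa$ as the approximation threshold.

**Theorem 1.** *Let $\varepsilon\in(0,1)$.*

*(a) There is a deterministic algorithm for the 1-DFLP-CCD that returns a policy with profit at least $L_1/(\kappa+\varepsilon)\ge Z^\star/(\kappa+\varepsilon)$. Its running time is polynomial in the input size and $1/\varepsilon$.*

*(b) It is NP-hard to approximate the 1-DFLP-CCD within $\kappa-\varepsilon$, even when the rewards belong to a finite set that depends only on $\varepsilon$.*

The next result shows that the threshold is finite and locates it within a factor of two.

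**Theorem 2.** *Let $\kappa_0=3.146\ldots$ be the root larger than one of $\kappa_0-\ln\kappa_0=2$. Then*

$$\kappa_0\le\kappa\le\frac{\ln(10/3)}{0.201}<6.$$

These theorems contradict the inapproximability part of Theorem 3 of Almeida Silva et al. (2024), unless P = NP. The discrepancy can be traced to their reduction from set packing. In the instances built there, each period yields at most $1$, while opening the fictive locations in turn yields at least $1/2$ per period. Those instances therefore cannot have a gap larger than two. Their NP-completeness statements are unaffected.

### 4.2 General Case

With more facilities, the attainable factor grows linearly in $h$ and remains independent of $T$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$.*

*(a) The DFLP-CCD has a deterministic $(\kappa+\varepsilon)h$-approximation, even when $h$ is part of the input.*

*(b) For every fixed $h\ge2$, it is NP-hard to approximate the DFLP-CCD within $h-\varepsilon$.*

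Unlike Theorem 1(b), part (b) uses exponentially large rewards of polynomial encoding length. Since our algorithm is measured against a linear program, it also quantifies the strength of the DIF.

**Corollary 1.** *Every instance satisfies $L^{\mathrm{DIF}}\le\kappa hZ^\star$. For $h=1$, no smaller constant can replace $\kappa$ unless P = NP.*

### 4.3 Customer-Dependent Rewards

Our algorithm needs all customers to agree on which of two locations pays more. Without this property, a reduction from independent set in the spirit of Aouad et al. (2018) gives the bound stated by Almeida Silva et al. (2024).

**Proposition 2.** *If the rewards $r_{ij}$ may depend on the customer, then the single-facility problem is NP-hard to approximate within $T^{1-\alpha}$ for every $\alpha\in(0,1)$.*

## 5 Solution Method

The algorithm converts a solution of (1) into an instance of the Visibility Problem, solves that instance, and rounds the schedule. It does not need to know $\kappa$. The middle step relies on the following lemma.

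**Lemma 1.** *Given an instance of the Visibility Problem and $\delta>0$, a schedule with $\Phi(\boldsymbol x)\ge\Phi^\star-\delta W$ can be computed in time polynomial in the input size and $1/\delta$.*

**Proof.** See Appendix B.1.

**Algorithm 1 (Visibility Rounding).** Set $\delta=1/\lceil100/\varepsilon\rceil$, $M=|\mathcal I|/\delta$ and $N=MT$.

1. Compute an optimal solution $(\boldsymbol y,\boldsymbol g)$ of (1) with $h=1$. If $L_1=0$, return the empty policy.
2. Choose integers $n_i^t\ge(1-\delta)My_i^t$ with $\sum_in_i^t=M$ for every $t$.
3. Split each period $t$ into the $M$ slots $\hat t,\dots,tM$, where $\hat t=(t-1)M+1$. Fill them with $n_i^t$ copies of each location $i$, one copy per slot.
4. Take the $N$ copies as types, numbered by nondecreasing reward. Let $i(p)$ and $\pi(p)$ be the location and the slot of copy $p$.
5. For a copy $p$ of location $i$ in period $t$, set $\lambda_{jp}^s=(1-\delta)g_{ij}^{st}/n_i^t$ if $i\in\mathcal C_j$ and $s\le t$, and $\lambda_{jp}^s=0$ otherwise. Set $w_p^{\hat s}=r_i\sum_jd_j^s\lambda_{jp}^s$ for $s\in[T]$, and set all other weights to zero.
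6. Compute a schedule $\boldsymbol x$ by Lemma 1.
7. Independently for each period $t$, draw at most one pair $(p,\tau)$ with $\tau$ a slot of $t$, choosing each pair with probability $x_p^\tau/M$. Open $i(p)$ in period $t$, or nothing if no pair is drawn.

Step 2 is feasible because rounding up uses at most $(1-\delta)M+|\mathcal I|=M$ copies per period. Step 7 loses nothing relative to the schedule.

**Lemma 2.** *The policy of Step 7 has expected profit at least $\Phi(\boldsymbol x)$. A policy with at least this profit can be found deterministically in polynomial time.*

**Proof.** See Appendix B.2.

## 6 Conclusion

For a single facility and location-dependent rewards, cumulative demand can be handled within a constant factor, and Algorithm 1 approaches the best constant unless P = NP. Different rewards do make the problem harder, since they raise the threshold from $e/(e-1)$ to more than $3.14$. Two questions remain open: the numerical value of $\kappa$ within the interval of Theorem 2, and the exact threshold between $h$ and $\kappa h$ for $h\ge2$.

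## Appendix A: Formulation Tightness

**Proof of Proposition 1.** Every policy is feasible for the DIF, so $Z^\star\le L^{\mathrm{DIF}}$. Dividing a solution of (1) by $h$ gives $L_h\le hL_1$.

For the middle inequality, we recall the features of the relaxed DIF that we need. It has variables $y_i^t\ge0$ with $\sum_iy_i^t\le h$, and variables $\chi_{ij}^{\ell t}\ge0$ for $0\le\ell<t\le T+1$. For each $j$, the values $\sum_i\chi_{ij}^{\ell t}$ form a unit flow from $0$ to $T+1$ on the arcs $(\ell,t)$. For $t\le T$, the sum $\sum_\ell\chi_{ij}^{\ell t}$ is at most $y_i^t$, and it is zero if $i\notin\mathcal C_j$. The objective is

$$\sum_{i,j}\ \sum_{\ell<t\le T}r_i\,\chi_{ij}^{\ell t}\sum_{\ell<s\le t}d_j^s.$$

Set $g_{ij}^{st}=\sum_{\ell<s}\chi_{ij}^{\ell t}$. Then $g_{ij}^{st}\le y_i^t$, and the two objectives coincide. The sum $\sum_i\sum_{s\le t\le T}g_{ij}^{st}$ is at most the flow leaving $\{0,\dots,s-1\}$. That flow equals one because all arcs point forward. $\square$

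## Appendix B: Approximation Proofs

### B.1 Proof of Lemma 1

**Discretization.** Let $Q=\lceil2N/\delta\rceil$, and round every entry of a schedule down to a multiple of $1/Q$. No $\theta_p^s$ decreases, so each $v_p^s$ drops by at most $N/Q$. As $\phi$ is increasing and 1-Lipschitz, the value drops by at most $\delta W/2$.

Consider words of length $NQ$ over the alphabet $[N+1]$, where the letter $N+1$ is a blank. Each slot corresponds to $Q$ consecutive positions. A word defines the schedule in which $Qx_p^t$ is the number of letters $p$ in slot $t$.

Let $m_p^u$ count the letters $p$ read from position $u$ onwards, stopping at the first letter smaller than $p$. Let $\bar w_p^u=w_p^s$ if $u$ is the first position of slot $s$, and $\bar w_p^u=0$ otherwise. The *score* of the word is

$$\sum_{p\in[N]}\sum_u\bar w_p^u\,\phi(m_p^u/Q).$$

If $u$ is the first position of slot $s$, then $m_p^u/Q\le v_p^s$. Equality holds when the letters within each slot are nonincreasing. Every rounded schedule comes from such a word, so it suffices to maximize the score.

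**Dynamic Program.** Let $F_p(a,b,c)$ be the best score of a word on positions $a,\dots,b$ whose letters are at least $p$ and which has exactly $c$ letters $p$. Here only types $p,\dots,N$ are scored, and all counting stops at $b$. Let $F_p(a,b)=\max_cF_p(a,b,c)$ and $F_{N+1}(a,b)=0$. Intervals may be empty, and an empty maximum is $-\infty$.

We have $F_p(a,b,0)=F_{p+1}(a,b)$, and for $c\ge1$,

$$
F_p(a,b,c)=\max_{a\le\ell\le b}\Big\{F_{p+1}(a,\ell-1)+\phi(c/Q)\sum_{u=a}^{\ell}\bar w_p^u+F_p(\ell+1,b,c-1)\Big\}.
$$

To see this, let $\ell$ be the first position holding $p$. From any $u\le\ell$, all $c$ letters $p$ are counted, while counting for larger types stops no later than $\ell$. Counts from $u>\ell$ depend only on the suffix.

The table has polynomial size. Replacing each $\phi(c/Q)$ by a rational within $\delta/4$ changes every score by at most $\delta W/4$. The total loss is therefore at most $\delta W$. $\square$

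### B.2 Proof of Lemma 2

Fix a customer $j$ and a period $s$. Let $R$ be the reward per unit earned by $d_j^s$, with $R=0$ if this demand is not captured. Abbreviate $\lambda_p=\lambda_{jp}^s$ and $v_p=v_p^{\hat s}$. The constraints of (1) and Step 2 give

$$\lambda_p\le1/M,\qquad\sum_p\lambda_p\le1.\tag{2}$$

Call a pair $(p,\tau)$ *visible* if $i(p)\in\mathcal C_j$ and $\hat s\le\tau\le\theta_p^{\hat s}$. We claim that $R\ge r_{i(p)}$ whenever a visible pair $(p,\tau)$ is drawn. Indeed, the demand is captured either through this pair or through a drawn pair $(p',\tau')$ with $\hat s\le\tau'<\tau$. In the second case, $x_{p'}^{\tau'}>0$ and $\tau'<\theta_p^{\hat s}$, so $p'\ge p$. The claim follows because types are numbered by reward.

For $\rho>0$, let $P_\rho=\{p:i(p)\in\mathcal C_j,\ r_{i(p)}\ge\rho\}$. The probabilities of the visible pairs with $p\in P_\rho$ add up to $\frac1M\sum_{p\in P_\rho}v_p$. Draws are mutually exclusive within a period and independent across periods. Hence

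$$
\Pr[R\ge\rho]\ \ge\ \phi\Big(\frac1M\sum_{p\in P_\rho}v_p\Big)\ \ge\ \phi\Big(\sum_{p\in P_\rho}\lambda_pv_p\Big)\ \ge\ \sum_{p\in P_\rho}\lambda_p\phi(v_p).
$$

The last two steps use (2), the concavity of $\phi$, and $\phi(0)=0$. Integrating over $\rho$ gives $\mathbb E[R]\ge\sum_p\lambda_pr_{i(p)}\phi(v_p)$. Multiplying by $d_j^s$ and summing over $j$ and $s$ shows that the expected profit is at least $\Phi(\boldsymbol x)$.

If $q_i^t$ is the probability of opening $i$ in period $t$, the expected profit equals

$$
\sum_{j,s}d_j^s\sum_{t\ge s}\Big(\sum_{i\in\mathcal C_j}r_iq_i^t\Big)\prod_{s\le t'<t}\Big(1-\sum_{i\in\mathcal C_j}q_i^{t'}\Big).
$$

This expression is affine in the probabilities of any one period. We can therefore fix the periods one at a time, each to the best of its $|\mathcal I|+1$ deterministic choices, without decreasing it. $\square$

### B.3 Proof of Theorems 1(a) and 3(a)

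In Step 5, a positive weight $w_p^{\hat s}$ requires $\hat s\le\pi(p)$. The weights thus define an instance of the Visibility Problem, with $W=(1-\delta)L_1$. By Definition 1 and Lemmas 1 and 2, the profit is at least

$$\Big(\frac1\kappa-\delta\Big)(1-\delta)L_1\ \ge\ \Big(\frac1\kappa-2\delta\Big)L_1\ \ge\ \frac{L_1}{\kappa+\varepsilon}.$$

The last step uses $\delta\le\varepsilon/100$ and $\kappa<6$, which is proved independently in Appendix C. This gives Theorem 1(a). The same policy is feasible for every $h$, so Theorem 3(a) follows from $Z^\star\le hL_1$. $\square$

## Appendix C: Bounds on the Visibility Constant

We prove the two bounds of Theorem 2 in turn.

### C.1 Lower Bound

The minimum of $(1+x)/\phi(x)$ over $x>0$ is attained where $e^x=2+x$, and it equals $2+x=\kappa_0$. Hence $\phi(x)\le(1+x)/\kappa_0$ for all $x\ge0$.

Let $\Delta\ge2$ be an integer, $N=\Delta^2$ and $\pi(p)=p$. Set $w_p^s=1$ if $0\le p-s<\Delta$, and $w_p^s=0$ otherwise. Then $W\ge\Delta(N-\Delta)$.

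Fix a schedule and an offset $a\in\{0,\dots,\Delta-1\}$. Call slot $t$ *busy* if $x_p^t>0$ for some $p<t+a$, and *free* otherwise. For $s\le N-a$, let $m_s=\sum_{t>s}x_{s+a}^t$. Only busy slots contribute to $m_s$, and different values of $s$ involve different types. Thus $\sum_sm_s$ is at most the number of busy slots.

If $s$ is busy, then $\theta_{s+a}^s=s$, and so $\phi(v_{s+a}^s)\le x_{s+a}^s$. If $s$ is free, then

$$\phi(v_{s+a}^s)\le x_{s+a}^s+\phi(m_s)\le x_{s+a}^s+\frac{1+m_s}{\kappa_0}.$$

Since there are $N$ slots in all, summing over $s$ gives $\sum_s\phi(v_{s+a}^s)\le\sum_sx_{s+a}^s+N/\kappa_0$. Summing over $a$ gives $\Phi(\boldsymbol x)\le N+\Delta N/\kappa_0$. Letting $\Delta\to\infty$ yields $\kappa\ge\kappa_0$. $\square$

### C.2 Upper Bound

Let $\beta=0.201$ and $\Lambda=\ln(10/3)$. For any permutation $\pi$, we construct a random schedule with

$$\mathbb E[\phi(v_p^s)]\ge\beta/\Lambda\qquad\text{whenever }s\le\pi(p).\tag{3}$$

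This implies $\Phi^\star\ge\beta W/\Lambda$, and hence $\kappa\le\Lambda/\beta<6$.

**Construction.** We use a clock that shows the remaining time, so that slot $t$ is the interval $(N-t,N-t+1]$. Let $b_p=N+1-\pi(p)$. Draw $\vartheta$ uniformly from $[0,1)$, and partition $(0,\infty)$ into the blocks $(0.3B,B]$ with $B=(10/3)^{\ell+\vartheta}$ and $\ell\in\mathbb Z$. Define

$$G_B(H)=0.8B-0.5\sqrt{BH},\qquad n_p(B)=|\{p'>p:b_{p'}\le B\}|.$$

The function $G_B$ decreases from $0.8B$ to $0.3B$ on $[0,B]$. The $b_p$ are distinct positive integers, so $n_p(B)+1\le B$ whenever $b_p\le B$.

In the block $(0.3B,B]$, allot to each type $p$ with $b_p\le B$ the interval

$$\big(G_B(n_p(B)+1),\ G_B(n_p(B))\big].$$

These intervals are disjoint and lie in the block. As the clock runs down, the block starts idle and then presents types in decreasing order. Let $x_p^t$ be the length allotted to $p$ within slot $t$. This is a schedule.

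**Visible Amount.** Fix $p$ and $s\le\pi(p)$, and let $\sigma=N+1-s\ge b_p$. The block containing $\sigma$ has $B=\sigma e^u$, where $u$ is uniform on $[0,\Lambda)$. Type $p$ has an interval in this block.

The part of that interval lying in $(0,\sigma]$ counts towards $v_p^s$, because no smaller type is scheduled between $\sigma$ and any of its points. For $\xi\in(0,1)$ and $u\in[0,\Lambda]$, put

$$X_\xi(u)=-G_B'(n_p(B)+\xi)=\frac14\sqrt{\frac{B}{n_p(B)+\xi}},\qquad B=\sigma e^u.$$

Let $I_\xi(u)$ be the indicator of $G_B(n_p(B)+\xi)\le\sigma$. This condition is equivalent to $0.8-1/(8X_\xi(u))\le e^{-u}$. Then $v_p^s\ge\int_0^1X_\xi(u)I_\xi(u)\,d\xi$, and Jensen's inequality gives

$$\mathbb E[\phi(v_p^s)]\ge\frac1\Lambda\int_0^1\!\!\int_0^\Lambda\phi(X_\xi(u))\,I_\xi(u)\,du\,d\xi.$$

It remains to show that the inner integral is at least $\beta$ for each $\xi$.

The function $X_\xi$ is right-continuous and at least $1/4$. Hence there is a least $u^\star\in[0,\Lambda]$ with $0.8-1/(8X_\xi(u^\star))\ge e^{-u^\star}$, since this inequality holds at $\Lambda$. Let $\nu=e^{-u^\star/2}$. Then

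$$0.3\le\nu^2<0.8,\qquad X_\xi(u^\star)\ge\bar X:=\frac1{8(0.8-\nu^2)}.$$

For $u<u^\star$, we have $I_\xi(u)=1$. Since $n_p(B)$ is nondecreasing, $X_\xi(u)e^{-u/2}$ is nonincreasing, so we also have $X_\xi(u)\ge\bar Xe^{(u-u^\star)/2}$. The inner integral is therefore at least

$$
2\int_{\nu\bar X}^{\bar X}\frac{\phi(x)}x\,dx\ \ge\ 4\,\frac{1-\nu}{1+\nu}\,\phi(m),\qquad m=\frac{1+\nu}{16(0.8-\nu^2)}.\tag{4}
$$

Here $m$ is the midpoint of the range of integration, and we used the convexity of $\phi(x)/x=\int_0^1e^{-ax}\,da$.

**Final Estimate.** Write $\nu=0.65+y$, so that $-0.11\le y\le0.245$. Expanding gives the exact identity

$$
\begin{aligned}
&(1-\nu)^2-0.051(1-\nu^2)-0.65(0.8-\nu^2)^2\\
&\qquad=0.0004184375+0.004275y+0.44325y^2-1.69y^3-0.65y^4.
\end{aligned}
$$

This quantity is positive on the whole range:

- For $y\le0$, the last two terms have a nonnegative sum, and the first three form a quadratic with negative discriminant.
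- For $y\ge0$, we have $0.44325-1.69y-0.65y^2\ge-0.01$. The last three terms thus sum to at least $-0.00245y$, which the linear term outweighs.

Let $\gamma=\frac{\beta(1+\nu)}{4(1-\nu)}$. As $\beta/4\le0.051$ and $16\beta^2\le0.65$, we obtain

$$(1-\nu)^2(1-\gamma)>16\beta^2(0.8-\nu^2)^2.$$

It follows that $\gamma<1$ and $m>\gamma/\sqrt{1-\gamma}\ge-\ln(1-\gamma)$. The last inequality is $2\sinh(a/2)\ge a$ with $a=-\ln(1-\gamma)$. Thus $\phi(m)\ge\gamma$, and the right-hand side of the inequality in (4) is at least $\beta$. This proves (3). $\square$

## Appendix D: Complexity Proofs

Our starting point is the hardness of Label Cover. It follows from the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to the regular instances of Feige (1998).

> **Label Cover.**
> INSTANCE: A biregular bipartite graph $(U,V,E)$, alphabets $A$ and $A'$, and a map $f_{uv}:A\to A'$ for each edge. A labelling assigns $a_u\in A$ to each $u\in U$ and $a'_v\in A'$ to each $v\in V$. It satisfies the edge $uv$ if $f_{uv}(a_u)=a'_v$.
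>
> KNOWN RESULT: For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish instances where some labelling satisfies every edge from instances where none satisfies more than a fraction $\delta$ of the edges.

### D.1 Covering and Blocking Sets

A *set system* consists of items $(u,a)\in[k]\times A$, a finite set $\Omega$ with uniform probability measure $\mu$, and two subsets $\mathcal K_{ua},\mathcal B_{ua}\subseteq\Omega$ for each item. For a family $F$ of items, $\mathcal K(F)$ and $\mathcal B(F)$ denote the corresponding unions. The *support* of $F$ is the set of first coordinates of its items.

**Lemma 3.** *For every $\eta\in(0,1)$ and every integer $C\ge1$, it is NP-hard to distinguish the following two cases for set systems with $k\ge1/\eta$.*

*YES: Some family $F^\star=\{(u,a_u):u\in[k]\}$ has $\mathcal K(F^\star)=\Omega$ and $\mu(\mathcal B(F^\star))\le\eta$.*

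*NO: Every family $F$ with $|F|\le Ck$ has both of the following properties.*

- *(i) $\mu(\mathcal K(F))\le\phi(|F|/k)+\eta$.*
- *(ii) If $\mu(\mathcal K(F))\ge\eta$, or if the support of $F$ has size at least $\eta k$, then $\mu(\mathcal B(F))\ge1-\eta$.*

The statements about $\mathcal K$ alone are essentially those of Feige (1998). The sets $\mathcal B$ are the addition that we need.

**Proof.** Choose constants in the following order:

- an integer $m$ with $(1-\eta/4)^m\le\eta$;
- an integer $D\ge m/\eta$ with $(1-1/D)^{Dx}\ge e^{-x}-\eta/2$ for all $x\in[0,C]$;
- an integer $S$ and then $\delta>0$ with $D^2(2C/S+S^2\delta)\le\eta/4$.

**Reduction.** Take a Label Cover instance with parameter $\delta$, and identify $U$ with $[k]$. Taking disjoint copies ensures that $k\ge1/\eta$.

Let $\Omega_0$ consist of all tuples $(v,u_1,\dots,u_D,\zeta)$, where $v\in V$, each $u_c$ is a neighbour of $v$, and $\zeta:A'\to[D]$. Let $\mu_0$ be the uniform measure on $\Omega_0$. By biregularity, each $u_c$ is uniform on $U$. A tuple belongs to

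- $\mathcal K_{ua}^0$ if $u_c=u$ and $\zeta(f_{uv}(a))=c$ for some $c$;
- $\mathcal B_{ua}^0$ if $u_c=u$ for some $c$ and $\zeta(f_{uv}(a))=1$.

Let $\Omega=\Omega_0^m$. An element lies in $\mathcal K_{ua}$ if its first coordinate lies in $\mathcal K_{ua}^0$. It lies in $\mathcal B_{ua}$ if any of its coordinates lies in $\mathcal B_{ua}^0$. The construction has polynomial size.

**Forward Direction.** Let $F^\star$ come from a labelling that satisfies all edges. Every tuple lies in $\mathcal K^0(F^\star)$, as witnessed by $c=\zeta(a'_v)$. A tuple lies in $\mathcal B^0(F^\star)$ exactly when $\zeta(a'_v)=1$. Hence $\mu(\mathcal B(F^\star))\le m/D\le\eta$.

**Backward Direction.** Suppose that no labelling satisfies more than a fraction $\delta$ of the edges, and let $|F|\le Ck$. For a random tuple, put

$$F_u=\{a:(u,a)\in F\},\qquad P_c=f_{u_cv}(F_{u_c}),\qquad Y=\sum_c|P_c|.$$

We first show that the sets $P_c$ are usually disjoint. Label each $u$ uniformly from $F_u$. Independently, let each $v$ pick a uniform neighbour $u'$ and a uniform $a\in F_{u'}$, and take the label $f_{u'v}(a)$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at most $\delta$, so for $c\ne c'$,

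$$\Pr\big[P_c\cap P_{c'}\ne\emptyset,\ |F_{u_c}|\le S,\ |F_{u_{c'}}|\le S\big]\le S^2\delta.$$

Markov's inequality gives $\Pr[|F_{u_c}|>S]\le C/S$. By a union bound, the sets $P_c$ are pairwise disjoint except with probability at most $\eta/4$.

Condition on a choice of $(v,u_1,\dots,u_D)$ for which they are disjoint. Over the choice of $\zeta$, each of the events $\mathcal K^0(F)$ and $\mathcal B^0(F)$ has probability $1-(1-1/D)^Y$. Thus both $\mu(\mathcal K(F))$ and $\mu_0(\mathcal B^0(F))$ are within $\eta/4$ of

$$\Gamma=\mathbb E\big[1-(1-1/D)^Y\big].$$

Since $\mathbb E[Y]\le D|F|/k$, Jensen's inequality gives $\Gamma\le\phi(|F|/k)+\eta/2$. This proves (i).

Next, either hypothesis of (ii) implies $\Gamma\ge\eta/2$. This is immediate for the first. For the second, let $Y'$ count the indices $c$ with $F_{u_c}\ne\emptyset$. Then $Y'\le\min\{Y,D\}$ and $\mathbb E[Y']\ge\eta D$, while concavity gives $1-(1-1/D)^{Y'}\ge Y'/(2D)$.

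Hence $\mu_0(\mathcal B^0(F))\ge\eta/4$, and so $\mu(\mathcal B(F))\ge1-(1-\eta/4)^m\ge1-\eta$. $\square$

### D.2 Proof of Theorem 1(b)

By Definition 1, we can fix an instance $(N,\pi,\boldsymbol w)$ of the Visibility Problem with $W=1$ and $1/\Phi^\star>\kappa-\varepsilon$. Choose a rational $\eta\in(0,1)$ such that

$$\frac{1-\eta}{\Phi^\star+(N+3)\eta}>\kappa-\varepsilon.\tag{5}$$

These objects depend only on $\varepsilon$. Take a set system from Lemma 3 with this $\eta$ and $C=N$.

**Reduction.** The horizon consists of $N$ *phases* of $k$ periods each. For every type $p$ and item $(u,a)$, create a location $(p,u,a)$ with reward $\eta^{-p}$. For every type $p$ and element $\omega\in\Omega$, create a customer $(p,\omega)$ with consideration set

$$\{(p,u,a):\omega\in\mathcal K_{ua}\}\ \cup\ \{(p',u,a):p'<p,\ \omega\in\mathcal B_{ua}\}.$$

This customer spawns demand $w_p^s\eta^p/|\Omega|$ in the first period of each phase $s$, and no other demand. That demand yields $w_p^s/|\Omega|$ at a location of type $p$, and at most $\eta$ times as much at any other acceptable location.

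**Forward Direction.** In the YES case, open the $k$ locations $\{p\}\times F^\star$ during phase $\pi(p)$, for each $p$. Let $\omega\notin\mathcal B(F^\star)$. Customer $(p,\omega)$ finds an acceptable location in phase $\pi(p)$ and in no other phase, and this location has type $p$. All of the customer's demand has spawned by the first period of that phase. The profit is therefore at least $1-\eta$.

**Backward Direction.** In the NO case, consider any policy. Let $F_p^t$ be the family of items $(u,a)$ such that $(p,u,a)$ is opened in phase $t$. Call $(p,t)$ *heavy* if $\mu(\mathcal K(F_p^t))\ge\eta$.

Set $x_p^t=|F_p^t|/k$ for heavy pairs, and $x_p^t=0$ otherwise. This is a schedule whose positive entries are exactly the heavy pairs. Let $\theta_p^s$ and $v_p^s$ refer to it.

Fix $p$ and $s$. Suppose that the demand spawned by $(p,\omega)$ in phase $s$ is captured by a location of type $p$ in phase $t$. There are three cases.

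1. *The pair $(p,t)$ is not heavy.* Then $\omega\in\mathcal K(F_p^t)$. Over all such $t$, these elements have measure at most $N\eta$.
2. *The pair $(p,t)$ is heavy and $t\le\theta_p^s$.* The union of all such families $F_p^t$ has at most $kv_p^s\le Nk$ items. By (i), these elements have measure at most $\phi(v_p^s)+\eta$.
3. *We have $t>\theta:=\theta_p^s$.* Then $\theta<N$, so $(p',\theta)$ is heavy for some $p'<p$. The demand survived phase $\theta$, so $\omega\notin\mathcal B(F_{p'}^\theta)$. By (ii), these elements have measure at most $\eta$.

Captures at smaller types contribute at most $\eta W=\eta$ in total. The profit is thus at most

$$\Phi(\boldsymbol x)+(N+3)\eta\le\Phi^\star+(N+3)\eta.$$

By (5), a $(\kappa-\varepsilon)$-approximation distinguishes the two cases. $\square$

### D.3 Proof of Theorem 3(b)

Choose a rational $\eta\in(0,1)$ with $(1-\eta)h/(1+4\eta h)>h-\varepsilon$. Take a set system from Lemma 3 with this $\eta$ and $C=1$.

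**Reduction.** Let $T=k$. For each *track* $c\in[h]$ and item $(u,a)$, create a location $(c,u,a)$ with reward $\eta^{-(ck-u)}$.

For each $c\in[h]$ and $u\in[k]$, create a *class* of customers $(c,u,\omega)$, one for each $\omega\in\Omega$. Each has demand $\eta^{ck-u}/|\Omega|$ in period $1$ and none afterwards. Its consideration set is

$$\{(c,u',a):u'\ge u,\ a\in A\}\ \cup\ \{(c',u',a):c'<c,\ \omega\in\mathcal B_{u'a}\}.$$

Customers prefer locations with smaller rewards, and break ties arbitrarily. All numbers have polynomial encoding length.

The *own profit* of class $(c,u)$ is what it yields at the locations $(c,u,\cdot)$, and it is at most $1$. Every other acceptable location pays at most $\eta$ times their reward. All other captures therefore yield at most $\eta hk$ in total.

**Forward Direction.** In the YES case, open the $h$ locations $(c,u,a_u)$, $c\in[h]$, in period $u$. If $\omega\notin\mathcal B(F^\star)$, then customer $(c,u,\omega)$ finds no acceptable location before period $u$. In period $u$, it finds only $(c,u,a_u)$. The profit is at least $(1-\eta)hk$.

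**Backward Direction.** In the NO case, consider any policy, and call a class *active* if its own profit is positive. Every customer of class $(c,u)$ accepts every location $(c,u,\cdot)$. An active class therefore earns all its own profit in the first period $t(c,u)$ in which such a location is open.

Active classes of one track have distinct periods. Indeed, if $u<u'$ and $t(c,u)=t(c,u')$, then all customers of class $(c,u)$ prefer the open location $(c,u',\cdot)$ to their own.

Let $q=\lceil\eta k\rceil\le\min\{k,2\eta k\}$. In each track, call the first $q$ active classes in time order *early* (all of them if there are fewer), and call the others *late*. Early classes have total own profit at most $2\eta hk$.

Suppose that late classes of two tracks $c'<c$ share a period $t$. Before $t$, track $c'$ has opened a family of $q$ items with distinct first coordinates. By (ii), all but a fraction $\eta$ of the customers in the class of track $c$ were captured before $t$. That class thus has own profit at most $\eta$.

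Consequently, at most one late class per period has own profit above $\eta$, and late classes contribute at most $k+\eta hk$. Adding the three contributions, the total profit is at most $k(1+4\eta h)$. The ratio between the two cases exceeds $h-\varepsilon$. $\square$

### D.4 Proof of Corollary 1

Single-facility policies are feasible for every $h$, so letting $\varepsilon\to0$ in Theorem 1(a) gives $L_1\le\kappa Z^\star$. Proposition 1 then yields $L^{\mathrm{DIF}}\le\kappa hZ^\star$.

Now suppose that $L^{\mathrm{DIF}}\le(\kappa-\varepsilon)Z^\star$ for all instances with $h=1$, for some $\varepsilon\in(0,1)$. On the instances of Appendix D.2, $L^{\mathrm{DIF}}$ is at least $1-\eta$ in the YES case. By (5), it is smaller than $1-\eta$ in the NO case. Since $L^{\mathrm{DIF}}$ is computable in polynomial time, P = NP. $\square$

### D.5 Proof of Proposition 2

For every $\alpha>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\alpha}$ (Zuckerman, 2007).

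Given a graph, let $T=n$ and create one location and one customer per vertex. Customer $j$ spawns one unit of demand in period $1$ and none afterwards. It accepts location $j$ and the neighbours of $j$. Set $r_{jj}=1$ and $r_{ij}=1/n$ for $i\ne j$.

Opening the vertices of an independent set in turn yields at least its size. Conversely, under any policy, the customers captured at their own locations form an independent set. This is because, once either of two adjacent vertices has been opened, neither of the two customers has demand left.

A policy with profit $z$ thus gives an independent set of size at least $\max\{1,z-1\}\ge z/2$. The factor two is absorbed by applying the hardness result with $\alpha/2$. $\square$
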